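# A Minty-type theorem for differences of convex and weakly convex functions, with applications to linkage problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Much of the theory of splitting methods rests on Minty's theorem: the graph of a maximal monotone operator on $\mathbb R^n$ is an $n$-dimensional Lipschitz manifold. We prove a counterpart for the nonmonotone operator $\partial[c+\delta_X]-\partial^{\mathsf C}w$, where $c$ is finite and convex, $w$ is finite and weakly convex, and $X\subset\mathbb R^n$ is closed and convex. Up to a set of zero $n$-dimensional Hausdorff measure, its graph is covered by countably many $n$-dimensional $C^1$ manifolds. Almost every approximate tangent plane is given by a symmetric generalized Hessian. Neither smoothness nor semi-algebraicity is assumed. Consequently, for almost every perturbation of the associated linkage problem, all solutions are nondegenerate and lie on countably many $C^1$ branches. The theorem also strengthens a result of Ewald, Larman and Rogers: the directions of the segments in the boundary of a convex body in $\mathbb R^d$ form a $(d-2)$-rectifiable set.

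**Keywords** Nonconvex optimization · DC functions · Linkage problems · Rectifiability · Sensitivity analysis

**Mathematics Subject Classification** 49J52 · 49J53 · 49Q15 · 52A20 · 90C26

## 1 Introduction

This work studies the operator behind the progressive decoupling method of de Oliveira and Souza [1]. To minimize the difference of a convex function $c$ and a weakly convex function $w$ over the intersection of a convex set $X$ with a subspace $S$, their method seeks $x\in S$ and $y\in S^\perp$ with $y\in T(x)$, where $T=\partial[c+\delta_X]-\partial^{\mathsf C}w$. This operator is not monotone, and its monotonicity usually cannot be elicited in the sense of [2]. We ask how much of the geometry of monotone operators survives.

In the convex case, the graph of $T$ is an $n$-dimensional Lipschitz manifold [3]. Spingarn's partial inverse [4] is an isometric copy of this manifold, and its tangent planes provide generalized Hessians almost everywhere [5]. Comparable structure is available for prox-regular functions [6] and for semi-algebraic ones [7,8]. Convergence analyses of nonconvex splitting and difference-of-convex (DC) methods commonly rely on related assumptions [9,10]. However, a concave kink destroys prox-regularity, and an expectation generally destroys semi-algebraicity. For merely Lipschitz functions, the graph of the Clarke subdifferential can have dimension $2n$ [11].

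For general DC functions, the known results bound the *size* of the graph. Ewald, Larman and Rogers [12] proved that the directions of the boundary segments of a convex body in $\mathbb R^d$ have $\sigma$-finite $(d-2)$-dimensional measure. Pavlica and Zajíček [13] connected this set with tangent hyperplanes of DC functions. Fu, Pokorný and Rataj [14] obtained a Minkowski content estimate, so that subdifferential graphs of DC functions have locally finite $n$-dimensional measure.

A set of finite measure may still have no tangent planes. The currents constructed in [15,16] identify a rectifiable part of the graph, but do not exclude an unrectifiable remainder of positive measure. To our knowledge, rectifiability has remained open for every $n\ge2$.

We prove rectifiability in every dimension, for all finite convex $c$, finite weakly convex $w$ and closed convex $X$ (Theorem 3.1). The result concerns almost every point of the graph, and its tangent planes are understood in the sense of measure. It gives generic nondegeneracy and a sensitivity formula for linkage problems. We do not claim a convergence rate.

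The main new step is Proposition 3.1, a Sard-type statement for differences of convex gradients. At a putative unrectifiable point, all Jacobians of $\nabla c-\nabla w$ vanish relative to the Monge–Ampère measure of $c+w$. After an anisotropic magnification, a homotopy argument shows that the critical points of the limit cannot be isolated. This forces the remainder to be null.

Several tools come from earlier work. Our covering lemma is a variant of the cap coverings in [12] and the coverings by sections in [17]. The determinant bounds and the limit current follow [15,16], and the treatment of kinks follows Zajíček [18]. Perturbing a degenerate gradient so that its Jacobian acquires a sign is a known device in the plane; see [19].

Section 2 states the problem and collects the prerequisites. Section 3 proves the theorem, Section 4 derives its consequences, and Section 5 concludes.

**Notation.** We write $|E|$ for Lebesgue measure, $\mathcal H^n$ for Hausdorff measure, and $\mathcal H^n_r$ for its approximation by covers of diameter at most $r$. The closed ball is $B(x,r)$, the conjugate of $h$ is $h^*$, and $\partial^{\mathsf C}$ is the Clarke subdifferential. The symbol $\partial_a$ denotes differentiation in the direction $a$, in the sense of distributions when necessary. Constants $C$ may change from line to line.

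## 2 Preliminaries

### 2.1 Problem statement

Consider
$$\min_{x\in X\cap S}\ f(x),\qquad f:=c-w, \tag{1}$$
under the following assumptions:

i) $c:\mathbb R^n\to\mathbb R$ is convex;

ii) $w:\mathbb R^n\to\mathbb R$ is weakly convex, that is, $w+\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$;

iii) $X\subset\mathbb R^n$ is nonempty, closed and convex, and $S\subset\mathbb R^n$ is a linear subspace.

A point $x\in X\cap S$ is *critical* if $0\in\partial c(x)-\partial^{\mathsf C}w(x)+N_{X\cap S}(x)$. When $\operatorname{ri}X\cap S\ne\emptyset$, criticality is equivalent to solving the linkage problem for
$$T(x):=\partial[c+\delta_X](x)-\partial^{\mathsf C}w(x);$$
see [1, §2.4]. We shall consider its perturbations by $(a,b)\in S^\perp\times S$:
$$\text{find } x\in S+a \text{ and } y\in S^\perp+b \text{ such that } y\in T(x). \tag{2}$$
The parameter $a$ shifts the linkage constraint, and $b$ subtracts $\langle b,\cdot\rangle$ from the objective.

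### 2.2 Key concepts from geometric measure theory

A set is *$n$-rectifiable* if, up to an $\mathcal H^n$-null set, it is covered by countably many Lipschitz images of $\mathbb R^n$. Equivalently, one may use $n$-dimensional $C^1$ manifolds $M_i$. If the set is Borel and has locally finite measure, it has an *approximate tangent plane* almost everywhere. This means that the magnifications of its Hausdorff measure converge weakly to Hausdorff measure on the plane. Almost everywhere on its intersection with $M_i$, this plane is the tangent plane of $M_i$ [20, §11].

An $n$-dimensional subspace of $\mathbb R^n\times\mathbb R^n$ is *Lagrangian* if the symplectic form $\langle d^*,e\rangle-\langle e^*,d\rangle$ vanishes on all pairs $(d,d^*),(e,e^*)$ of its elements. These subspaces are exactly
$$\mathcal L(W,Q):=\{(d,d^*):\ d\in W,\ d^*\in Qd+W^\perp\},$$
with $W$ a subspace and $Q$ symmetric.

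We call a set *Lagrangian rectifiable* if it has a cover as above in which, for each $i$, the tangent plane of $M_i$ is Lagrangian at almost every point of the set lying in $M_i$. This property passes to subsets, to countable unions, and to images under affine maps preserving the symplectic form.

We use three classical results.

- **(F1)** If $M$ is Borel and $\mathcal H^n(M)<\infty$, then $\limsup_{r\downarrow0}r^{-n}\mathcal H^n(M\cap B(\xi,r))\le C$ for $\mathcal H^n$-almost every $\xi\in M$ [21, Thm. 6.2].
- **(F2)** If $\mathcal H^n(M)<\infty$, almost every fiber of a Lipschitz map $M\to\mathbb R^n$ is finite [22, 2.10.25].
- **(F3)** A sequence of integer rectifiable $n$-currents without boundary and with locally uniformly bounded mass has a subsequence converging weakly to an integer rectifiable current [20, Thm. 27.3].

### 2.3 Key concepts from convex analysis

Let $\Sigma\subset\mathbb R^n$ be a convex body with centroid $m$. Then $-(\Sigma-m)\subset n(\Sigma-m)$. In particular, $|\Sigma-\Sigma|\le C|\Sigma|$, and every affine function $\lambda\ge0$ on $\Sigma$ satisfies $\max_\Sigma\lambda\le(n+1)\lambda(m)$. By John's theorem, $\Sigma$ lies between an ellipsoid and its concentric dilation by $n$. See [23] for these facts.

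We also use the following properties of epi-convergence [24, Thms. 7.6, 7.17, 11.34], [25, Thm. 24.5].

- **(F4)** Nonnegative closed convex functions that are uniformly bounded on a ball have an epi-convergent subsequence. For a closed convex limit whose domain has interior, epi-convergence is equivalent to pointwise convergence on a dense set. It implies locally uniform convergence away from the boundary of the domain, and epi-convergence of the conjugates. Subgradients at points converging to an interior point of the domain are bounded, and cluster at subgradients of the limit.

**Lemma 2.1** *Let $\varphi$ be finite and convex on an open convex set $\Omega$ with $\Omega+\mathbb Ra=\Omega$. If $\partial_a\partial_a\varphi$ is a constant $\gamma$, there is an affine function $\lambda$ such that*
$$\varphi(x+sa)=\varphi(x)+s\lambda(x)+\tfrac\gamma2s^2\qquad(x\in\Omega,\ s\in\mathbb R).$$

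*Proof* Mollification gives the formula with a continuous $\lambda$. Thus $\varphi+s\lambda$ is convex for every $s$. Dividing by $|s|$ and letting $s\to\pm\infty$ shows that both $\lambda$ and $-\lambda$ are convex. □

## 3 Rectifiability of the Linkage Operator

Until Proposition 3.2, both $c$ and $w$ are finite convex functions. Adding the same quadratic to both changes neither $f=c-w$ nor $\partial c-\partial w$. We therefore assume that
$$h:=c+w\quad\text{is such that}\quad h-\tfrac12\|\cdot\|^2\ \text{ is convex.}$$
Then $g:=h^*$ is finite and superlinear, and $\nabla g$ is 1-Lipschitz. Define
$$\Gamma:=\{(x,\,p+q,\,p-q):\ p\in\partial c(x),\ q\in\partial w(x)\}.$$
Its points are denoted by $\omega=(x,z,v)$, and satisfy $x=\nabla g(z)$. For $E\subset\mathbb R^n$, put
$$G[E]:=\{(x,v):\ (x,z,v)\in\Gamma,\ z\in E\}.$$
Thus $G:=G[\mathbb R^n]$ is the graph of $\partial c-\partial w$.

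Let $Z$ be the Borel set of those $z$ for which $h$ is differentiable at $\nabla g(z)$. Above each $z\in Z$ there is exactly one point $\omega(z)\in\Gamma$, and its $x$-component determines it. The map $z\mapsto(x,v)$ is a homeomorphism from $Z$ onto $G[Z]$.

### 3.1 Sections of the conjugate function

Define
$$D(z',z):=g(z')-g(z)-\langle\nabla g(z),z'-z\rangle,\qquad \Sigma_\delta(z):=\{z':D(z',z)\le\delta\}.$$
The *section* $\Sigma_\delta(z)$ is a convex body that depends continuously on $(z,\delta)$ and contains $B(z,\sqrt{2\delta})$. As $\delta\downarrow0$ it decreases to $\partial h(\nabla g(z))$, which equals $\{z\}$ if $z\in Z$. Convexity gives
$$\Sigma_{\kappa\delta}(z)-z\subset\kappa(\Sigma_\delta(z)-z)\qquad(\kappa\ge1). \tag{3}$$
The *$\varepsilon$-core* of a section is its image under the homothety of ratio $1-\varepsilon$ about its centroid.

**Lemma 3.1** *Let $\varepsilon\in(0,1)$ and $\kappa:=3(n+1)/\varepsilon$.*

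*a) If $\omega,\omega'\in\Gamma$ and $z'\in\Sigma:=\Sigma_\delta(z)$, then $\|x'-x\|\le\sqrt{2\delta}$ and $v'-v\in\Sigma-\Sigma$. Consequently, $\mathcal H^n_{C\sqrt\delta}(G[\Sigma])\le C|\Sigma|$, with $C$ depending only on $n$.*

*b) If $\delta'\le2\delta$ and the $\varepsilon$-core of $\Sigma_{\delta'}(z')$ meets $\Sigma_\delta(z)$, then $\Sigma_{\delta'}(z')\subset\Sigma_{\kappa\delta}(z)$.*

*c) Given $E\subset\mathbb R^n$ and numbers $\delta(z)\in(0,1]$ for $z\in E$, there are countably many $z_i\in E$ such that the sections $\Sigma_{\delta(z_i)}(z_i)$ have disjoint $\varepsilon$-cores and $E\subset\bigcup_i\Sigma_{\kappa\delta(z_i)}(z_i)$.*

*Proof* a) Let $(p,q)$ and $(p',q')$ be the subgradients defining $\omega$ and $\omega'$. Then
$$D(z',z)=[c(x)-c(x')-\langle p',x-x'\rangle]+[w(x)-w(x')-\langle q',x-x'\rangle].$$
Both brackets are nonnegative, and their sum is at least $\frac12\|x-x'\|^2$. Since $g(p'+q)\le c^*(p')+w^*(q)$, the number $D(p'+q,z)$ is at most the first bracket. Likewise, $D(p+q',z)$ is at most the second. Hence
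$$v'-v=(p'+q)-(p+q')\in\Sigma-\Sigma .$$
The convex set $\Sigma-\Sigma$ contains a ball of radius $\sqrt\delta$, so it is covered by at most $C|\Sigma|\delta^{-n/2}$ balls of that radius. This proves the last assertion.

b) Let $\ell,\ell'$ be the affine functions tangent to $g$ at $z,z'$, and put $\lambda:=\ell'+\delta'-\ell$. On $\Sigma':=\Sigma_{\delta'}(z')$ we have $\lambda\ge g-\ell\ge0$. At a point $y$ common to the core of $\Sigma'$ and to $\Sigma_\delta(z)$,
$$\frac{\varepsilon}{n+1}\max_{\Sigma'}\lambda\le\lambda(y)\le g(y)+\delta'-\ell(y)\le3\delta .$$
Therefore $g-\ell\le\kappa\delta$ on $\Sigma'$.

c) For $k=0,1,\dots$, select a maximal family of points with $\delta(z)\in(2^{-k-1},2^{-k}]$ whose cores are disjoint from each other and from those already selected. Then apply b). □

**Lemma 3.2** *The following hold.*

*a) $G$ has locally finite $\mathcal H^n$-measure.*

*b) $\mathcal H^n(G[E])\le C|E|$ for every Borel set $E\subset Z$.*

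*c) For every Borel set $E\subset\mathbb R^n$ and almost every $z\in Z\setminus E$,*
$$\lim_{\delta\downarrow0}\frac{|E\cap\Sigma_\delta(z)|}{|\Sigma_\delta(z)|}=0 .$$

*Proof* Suppose that $\delta(z)\le\delta_0\le1$ and that the sections $\Sigma_{\delta(z)}(z)$, $z\in E$, lie in an open set $O$. Lemma 3.1 with $\varepsilon=1/2$, together with (3), yields
$$\mathcal H^n_{C\sqrt{\delta_0}}(G[E])\le C|O|.$$
For bounded $E$, one bounded $O$ works for all $\delta_0$. This proves a), because $z$ stays bounded on $\Gamma$ when $x$ does. For $E\subset Z$, any open $O\supset E$ works, which proves b).

If c) fails, there are $\alpha\in(0,1)$ and a compact set $K\subset Z\setminus E$ of positive measure on which the upper limit exceeds $\alpha$. Let $O\supset K$ be open. For each $z\in K$, choose a section $\Sigma\subset O$ at $z$ with $|E\cap\Sigma|>\alpha|\Sigma|$. With $\varepsilon=\alpha/(2n)$, its core meets $E$ in measure at least $\alpha|\Sigma|/2$. Lemma 3.1 c) gives
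$$|K|\le(2\kappa^n/\alpha)\,|E\cap O|\le(2\kappa^n/\alpha)\,|O\setminus K|.$$
The right side can be made arbitrarily small, a contradiction. □

Part a) is not new (cf. [14]). Combined with (F2), it shows that for almost every $v$ the solutions of $v\in\partial c(x)-\partial w(x)$ are isolated. The same holds for convex functions on an open convex set, since they extend from any compact subset to finite convex functions on the whole space.

### 3.2 The Jacobian polynomial

For $t>1$, set
$$h^t:=f+th=(t+1)c+(t-1)w,\qquad g^t:=(h^t)^*.$$
The next lemma gives a meaning to the ratio $\det(\nabla^2f+t\nabla^2h+A)/\det\nabla^2h$.

**Lemma 3.3** *There are a Radon measure $\sigma$ on $\Gamma$, a Lagrangian rectifiable Borel set $R\subset\mathbb R^{2n}$, and polynomials $P(A,t;\omega)$ of degree at most $n$ in $(A,t)\in\mathbb R^{n\times n}\times\mathbb R$, with the following properties.*

*a) The $z$-marginal of $\sigma$ is Lebesgue measure. The coefficients of $P$ are bounded Borel functions of $\omega$, and the coefficient of $t^n$ is one.*

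*b) Let $\chi,\varphi\in C_c^\infty(\mathbb R^n)$. Suppose that $v+tz+Ax\notin\operatorname{supp}\varphi$ whenever $\omega\in\Gamma$, $x\in\operatorname{supp}\nabla\chi$ and $t\in[0,\tau]$. Then*
$$\int\chi(x)\,\varphi(v+tz+Ax)\,P(A,t)\,d\sigma$$
*is independent of $t\in[0,\tau]$.*

*c) For $t>1$, $e\in\mathbb R^n$ and $\psi\in C_c^\infty(\mathbb R^n)$,*
$$\int\psi(v+tz)P(0,t)\,d\sigma=\int\psi,\qquad
\int\psi(v+tz)\,[P(ee^\top,t)-P(0,t)]\,d\sigma=\int g^t\,\partial_e\partial_e\psi .$$

*d) For almost every $z\in Z$ whose point $(x,v)$ lies outside $R$, one has $P(A,0;\omega(z))=0$ for all $A$.*

*Proof* Mollify $c$ and $w$, and write $F=\nabla^2f_\varepsilon$ and $H=\nabla^2h_\varepsilon$. Then $H\succeq I$ and $F=H^{1/2}MH^{1/2}$ with $\|M\|\le1$. By taking exterior powers, every $k\times k$ minor of $F+tH$ is bounded by $(1+|t|)^k$ times the product of the $k$ largest eigenvalues of $H$. This product is at most $\det H$. Hence the polynomial
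$$P_\varepsilon(A,t):=\det(F+tH+A)/\det H$$
has uniformly bounded coefficients.

Let $\sigma_\varepsilon$ be the image of $\det H\,dx$ under $x\mapsto(x,\nabla h_\varepsilon,\nabla f_\varepsilon)$. Its $z$-marginal is Lebesgue measure, since $\nabla h_\varepsilon$ is a diffeomorphism. On its support, a bound on $x$, on $z$, or on $v+tz$ with $t>1$ bounds all three components uniformly in $\varepsilon$. Along a subsequence, $\sigma_\varepsilon\to\sigma$ and $P_\varepsilon\sigma_\varepsilon\to P\sigma$ weakly, with $\sigma$ supported on $\Gamma$. This gives a).

The hypothesis of b) persists for small $\varepsilon$. The differential of the form $\chi(x)\varphi(\zeta)\,d\zeta_1\wedge\dots\wedge d\zeta_n$ then vanishes along the homotopy
$$\zeta=\nabla f_\varepsilon(x)+t\nabla h_\varepsilon(x)+Ax,\qquad t\in[0,\tau].$$
Stokes' theorem gives b) for the smooth functions, and we pass to the limit.

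For c), change variables by $\zeta=\nabla h^t_\varepsilon(x)$ and use
$$\det(N+ee^\top)-\det N=\langle e,N^{-1}e\rangle\det N,\qquad N=F+tH .$$
Here $N^{-1}$ is the Hessian of $(h_\varepsilon^t)^*$, and these conjugates converge locally uniformly to $g^t$.

Finally, the graphs of $\nabla f_\varepsilon$ are currents without boundary. Their area elements are at most $C\det H\,dx$, so their masses are locally bounded. By (F3), a further subsequence converges to an integer rectifiable current, carried by a rectifiable Borel set $R$. The contraction of each graph with the symplectic form vanishes. This passes to the limit, so almost every tangent plane of $R$ is Lagrangian.

On the form $\psi(x,v)\bigwedge_i d(v+Ax)_i$, the limit current takes the value $\int\psi\,P(A,0)\,d\sigma$. Thus the $(x,v)$-marginal of $P(A,0)\sigma$ is concentrated on $R$. Over $Z$, the pair $(x,v)$ determines $\omega$. Applying this to a countable dense set of matrices proves d). □

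For $z\in Z$, we abbreviate $P(\cdot,\cdot\,;\omega(z))$ by $P_z$.

### 3.3 Points of differentiability

**Proposition 3.1 (Vanishing Jacobians)** *Let $Z_0\subset Z$ be a Borel set such that $P_z(A,0)=0$ for all $z\in Z_0$ and all $A$. Then $\mathcal H^n(G[Z_0])=0$.*

*Proof* Suppose that $\mathcal H^n(G[Z_0])>0$. We may assume that $Z_0$ is bounded.

**Step 1: a set with uniform estimates.** By Lemma 3.2 b), the measure $E\mapsto\mathcal H^n(G[E])$ on $Z_0$ is absolutely continuous. Its density is bounded away from zero on a set of positive measure. Shrink this set so that the bound in (F1) holds uniformly at all small radii. We obtain a compact set $K\subset Z_0$ with $|K|>0$, and constants $\beta,r_0>0$, such that
$$\beta|E|\le\mathcal H^n_{r_0}(G[E])\qquad\text{for all Borel }E\subset K. \tag{4}$$

Apply Lemma 3.2 c) to the complements of the sets $\{z\in Z:\|P_z-P'\|<1/k\}$, with $P'$ in a countable dense set of polynomials. After shrinking $K$ by Egorov's theorem, we also have
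$$\lim_{\delta\downarrow0}\ \sup_{z\in K}\ \frac1{|\Sigma_\delta(z)|}\int_{\{z'\in\Sigma_\delta(z)\}}\|P(\cdot,\cdot\,;\omega')-P_z\|\,d\sigma(\omega')=0. \tag{5}$$

Fix $\delta_j\downarrow0$ and $\kappa=6(n+1)$. For each $j$, take a maximal family of sections of height $\delta_j$ at points of $K$ with disjoint $\frac12$-cores. Their total volume is bounded independently of $j$. The core of $\Sigma_{\delta_j}(z)$ meets one of these cores for every $z\in K$. By Lemma 3.1 b) and the pigeonhole principle, there are $\alpha>0$, points $\hat z_j\in K$ and compact sets $E_j\subset K$ such that $|E_j|\ge\alpha|\Sigma_{\delta_j}(\hat z_j)|$ and
$$\Sigma_{\delta_j}(z)\subset\Sigma_{\kappa\delta_j}(\hat z_j),\qquad
\Sigma_{\delta_j}(\hat z_j)\subset\Sigma_{\kappa\delta_j}(z)\qquad(z\in E_j). \tag{6}$$

**Step 2: rescaling.** Write $\omega(\hat z_j)=(\hat x_j,\hat z_j,\hat v_j)$. Let the John ellipsoid of $\Sigma_{\delta_j}(\hat z_j)$ be a translate of $L_jB(0,1)$, where
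$$L_j=\sqrt{\delta_j}\,O_j\Lambda_j^{-1},\qquad O_j\in SO(n),\qquad \Lambda_j=\operatorname{diag}(\lambda_{j,1},\dots,\lambda_{j,n}).$$
The section contains a ball of radius $\sqrt{2\delta_j}$, so $0<\lambda_{j,i}\le n$. Introduce new coordinates by
$$x_{\rm old}=\hat x_j+\delta_jL_j^{-\top}x,\qquad z_{\rm old}=\hat z_j+L_jz,\qquad v_{\rm old}=\hat v_j+L_jv .$$
Subtract from $c$ and $w$ their tangent affine functions at $\hat x_j$, and divide by $\delta_j$. In the new coordinates this gives convex functions $c_j,w_j\ge0$ vanishing at $0$. Define $h_j,g_j,h_j^t,g_j^t,\Gamma_j$ from them as before.

Let $\sigma_j$ be the image of $\sigma/\det L_j$, and put
$$P_j(A,t):=P(O_j\Lambda_j^{-1}A\Lambda_j^{-1}O_j^\top,\,t).$$
By change of variables, the $z$-marginal of $\sigma_j$ is Lebesgue measure, and Lemma 3.3 b) and c) hold for the rescaled objects. Moreover,
$$h_j-\tfrac12\|\Lambda_j\,\cdot\|^2\ \text{ is convex.} \tag{7}$$
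The set $\{g_j\le1\}$ contains a unit ball and lies in $B(0,2n)$. Hence $g_j\ge\|\cdot\|/(2n)-1$, and $h_j\le1$ on $B(0,1/(2n))$.

Let $\Theta_j\subset\Gamma_j$ be the rescaled copy of $\omega(E_j)$. We claim that there are $C,\rho>0$, independent of $j$, with
$$\|\omega\|\le C\quad\text{and}\quad h_j\le C\ \text{ on }B(x,\rho)\qquad(\omega\in\Theta_j). \tag{8}$$
The first inclusion in (6), with (3) and Lemma 3.1 a), bounds $z$ and $v$. Put $D_j(y):=h_j(x)+g_j(y)-\langle x,y\rangle$. The second inclusion in (6) says that $0\le D_j\le\kappa$ on $\{g_j\le1\}$. Taking $y=0$ gives $h_j(x)\le\kappa$. Letting $y$ range over a unit ball in that set then bounds $x$.

By the first inclusion, $\{D_j\le1\}$ has diameter at most $1/\rho:=4n\kappa$. Thus $D_j(y)\ge\rho\|y-z\|-1$, and for $\|d\|\le\rho$,
$$h_j(x+d)=h_j(x)+\sup_y\{\langle d,y\rangle-D_j(y)\}\le h_j(x)+\langle d,z\rangle+1 .$$
This proves (8).

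**Step 3: the limit.** Pass to a subsequence along which $O_j$, $\Lambda_j$ and $P_{\hat z_j}$ converge, and $\sigma_j\to\sigma_\infty$ weakly. By (F4), we may assume that $h_j$ epi-converges to a function $h_\infty$. Let $\Omega\ni0$ be the interior of its domain. Since $0\le c_j,w_j\le h_j$, we may also assume that $c_j\to c_\infty$ and $w_j\to w_\infty$ locally uniformly on $\Omega$. These limits define $f_\infty$ and $\Gamma_\infty$ over $\Omega$, and $\Gamma_\infty$ contains the part of $\operatorname{supp}\sigma_\infty$ lying over $\Omega$.

Because $h_j^t\ge(t-1)h_j$, (F4) shows that $h_j^t$ epi-converges for every $t>1$. The limit $h^t_\infty$ equals $f_\infty+th_\infty$ on $\Omega$, and the interior of its domain is $\Omega$. The conjugates $g_j^t$ epi-converge to $g^t_\infty=(h^t_\infty)^*$. The domains of $h_\infty^*$ and $g^t_\infty$ have interior, because $g_j\le1$ on a unit ball inside $B(0,2n)$ and $g_j^t\le(t-1)g_j(\cdot/(t-1))$.

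Call the index $i$ *regular* if $\lim_j\lambda_{j,i}>0$. Let $V$ be the span of the other coordinate vectors, and let $J$ be the orthogonal projection onto $V^\perp$. If $A=JAJ$, the matrices $O_j\Lambda_j^{-1}A\Lambda_j^{-1}O_j^\top$ converge.

On $\Gamma_j$ we have $g_j(z)\le\|x\|\|z\|$. Thus a bounded part of $\Gamma_j$ lies above an original section of height $C\delta_j$ at $\hat z_j$. By (3) and (5), there is a polynomial $P_\infty$, *independent of $\omega$*, such that
$$\int_{\mathcal K}|P_j(A,t;\omega)-P_\infty(A,t)|\,d\sigma_j\to0 \tag{9}$$
for every compact $\mathcal K$, every $t$, and every $A=JAJ$. In addition,
$$P_\infty(A,0)=0,\qquad P_\infty(A,\cdot)\ \text{ is monic of degree }n. \tag{10}$$

Let $\nu_j$ be the restriction of $\sigma_j$ to $\Theta_j$. Its mass is $|E_j|/\det L_j$, which is bounded away from zero. By (8), a subsequence converges to a nonzero measure $\nu\le\sigma_\infty$. Its support $\Theta$ is compact, lies over $\Omega$, and is contained in $\operatorname{supp}\sigma_\infty$.

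**Step 4: solutions in the limit are not isolated.** Let $(\bar x,\bar z,\bar v)\in\Theta$ and $A=JAJ$. We claim that $\bar x$ is not an isolated solution of
$$\bar v+A\bar x\in\partial c_\infty(x)-\partial w_\infty(x)+Ax. \tag{11}$$

Otherwise, choose $\chi\in C_c^\infty(\Omega)$ that is nonnegative, equals one near $\bar x$, and has no other solution in its support. On the compact part of $\Gamma_\infty$ above $\operatorname{supp}\nabla\chi$, the vector $v+Ax$ stays away from $\bar v+A\bar x$. By (F4), there are $\tau>0$ and a test function $\varphi\ge0$, positive at $\bar v+A\bar x$, such that Lemma 3.3 b) applies to $\Gamma_j$ for all large $j$. Passing to the limit with (9) shows that
$$P_\infty(A,t)\int\chi(x)\,\varphi(v+tz+Ax)\,d\sigma_\infty$$
is constant on $[0,\tau]$. It vanishes at $t=0$ by (10). The integral is positive for small $t$, because $(\bar x,\bar z,\bar v)\in\operatorname{supp}\sigma_\infty$. Hence $P_\infty(A,\cdot)$ vanishes on an interval, contradicting (10).

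**Step 5: the regular variables split off.** We show that
$$\begin{gathered}\mathbb R^n=U\oplus Y,\qquad Y\subset V,\qquad\Omega=U+(\Omega\cap Y),\\
c_\infty(u+y)=c_U(u)+c_Y(y),\qquad w_\infty(u+y)=w_U(u)+w_Y(y),\end{gathered} \tag{12}$$
where $c_U$ and $w_U$ are polynomials of degree at most two.

Fix a regular coordinate vector $e$ and $t>1$. By (7), the second differences of $g_j^t$ along $e$ are bounded above uniformly in $j$. As $g_j^t\ge0$,
$$g_j^t(\zeta+se)\le2g_j^t(\zeta)+Cs^2.$$
The interior $\Omega^t$ of the domain of $g^t_\infty$ is therefore invariant under translation along $e$.

Let $\psi\in C_c^\infty(\Omega^t)$, and consider the points of $\Gamma_j$ with $\zeta:=v+tz\in\operatorname{supp}\psi$. They are bounded uniformly in $j$. Indeed, $x=\nabla g_j^t(\zeta)$ is bounded by (F4), and
$$g_j^t(\zeta)=(t+1)c_j^*(p)+(t-1)w_j^*(q)\ge(t-1)g_j(z)$$
bounds $z$, hence also $v$. We may thus use (9) in both identities of Lemma 3.3 c). The first gives $P_\infty(0,t)\ne0$. Together they give
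$$\partial_e\partial_eg^t_\infty=\gamma:=\frac{P_\infty(ee^\top,t)-P_\infty(0,t)}{P_\infty(0,t)}\qquad\text{on }\Omega^t .$$

By Lemma 2.1, there are a vector $a_t=a_t(e)$ and a number $b_t$ with
$$g^t_\infty(\zeta+se)=g^t_\infty(\zeta)+s(\langle a_t,\zeta\rangle+b_t)+\tfrac\gamma2s^2 .$$
Taking conjugates yields
$$h^t_\infty(x-sa_t)=h^t_\infty(x)-s(\langle e,x\rangle-b_t)+\tfrac\gamma2s^2.$$
Therefore
$$\Omega+\mathbb Ra_t=\Omega,\qquad \partial_{a_t}h^t_\infty=\langle e,\cdot\rangle-b_t. \tag{13}$$

For $t\ne t'$, the derivative $\partial_{a_t}\partial_{a_{t'}}$ is constant on both $h_\infty^t$ and $h_\infty^{t'}$, and hence on both $c_\infty$ and $w_\infty$. Call $t$ *good* if $a_t$ lies in the span of the vectors $a_{t'}$, $t'\ne t$. At most $n$ values are not good, since their vectors are linearly independent. For good $t$, both $\partial_{a_t}\partial_{a_t}c_\infty$ and $\partial_{a_t}\partial_{a_t}w_\infty$ are constant. By Lemma 2.1, $\partial_{a_t}c_\infty$ and $\partial_{a_t}w_\infty$ are affine.

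Let $U$ be the span of the vectors $a_t(e)$, over all regular $e$ and their good values $t$. There are linear maps $F,H:U\to\mathbb R^n$ with
$$\partial_af_\infty=\langle Fa,\cdot\rangle+\text{const},\qquad \partial_ah_\infty=\langle Ha,\cdot\rangle+\text{const}\qquad(a\in U).$$
They are symmetric as bilinear forms on $U$, and $|\langle Fa,a\rangle|\le\langle Ha,a\rangle$. The form $H$ is positive definite on $U$. Otherwise, the nonnegative function $h_\infty$ would vanish on a line through $0$, and the domain of its conjugate would have no interior.

By (13), $(F+tH)a_t(e)=e$. Thus $(t-1)\langle Ha_t,a_t\rangle\le\langle e,a_t\rangle$, so $a_t(e)\to0$ as $t\to\infty$ through good values. Put $Y:=(HU)^\perp$, a complement of $U$. For $y\in Y$ and every good $t$,
$$\langle Fa_t(e),y\rangle=\langle e,y\rangle.$$
Letting $t\to\infty$ shows that $\langle e,y\rangle=0$. Hence $Y\subset V$ and $FU\perp Y$. The derivatives of $c_\infty$ and $w_\infty$ along $U$ are therefore affine and independent of $y$, which proves (12).

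**Step 6: the remaining slopes form a null set.** We claim that $V\ne\{0\}$ and that the compact set
$$\mathcal V:=\{\operatorname{proj}_Vv:\ (x,z,v)\in\Theta\}$$
is Lebesgue-null in $V$.

If $Fa=0$ for some nonzero $a\in U\cap V$, then $\langle v,a\rangle$ is constant on $\Gamma_\infty$. In this case $\mathcal V$ lies in a hyperplane of $V$.

Otherwise, the form $F+sJ$ is nondegenerate on $U$ for some real $s$. To see this, consider its determinant as a polynomial in $s$, and let $a$ be a complex kernel vector for $s=\sqrt{-1}$. The imaginary part of the Hermitian form gives $Ja=0$. Then $Fa$ is orthogonal to both $U$ and $Y$, so $Fa=0$ and $a=0$. The polynomial is thus nonzero.

Take $A=sJ$ in Step 4. By (12), inclusion (11) determines the $U$-component of $x$ uniquely. It follows that $Y\ne\{0\}$ and that, for every $(\bar x,\bar z,\bar v)\in\Theta$, the inclusion
$$\operatorname{proj}_Y\bar v\in\partial c_Y(y)-\partial w_Y(y)$$
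has a nonisolated solution. By the observation following Lemma 3.2, the vectors $\operatorname{proj}_Y\bar v$ form a null subset of $Y$. Since $Y\subset V$, the claim follows.

**Step 7: counting.** Fix $\eta>0$. Let $E_j^\eta\subset E_j$ correspond to the points of $\Theta_j$ at distance less than $\eta$ from $\Theta$. Since $\nu_j\to\nu\ne0$, there is $\alpha'>0$, independent of $\eta$, such that
$$|E_j^\eta|\ge\alpha'\det L_j\qquad\text{for large }j.$$

Tile $V$ by coordinate boxes with side lengths $\lambda_{j,i}$, for $i$ not regular. These lengths tend to zero. For large $j$, the $\eta$-neighborhood of $\mathcal V$ meets at most
$$|\mathcal V_{2\eta}|\Big/\prod_{i\text{ not regular}}\lambda_{j,i}$$
boxes, where $\mathcal V_{2\eta}$ is the $2\eta$-neighborhood of $\mathcal V$ in $V$.

In the original coordinates, the points of $G[E_j^\eta]$ belonging to one box form a set of diameter at most $C\sqrt{\delta_j}$. For the $x$-component this follows from Lemma 3.1 a). For the regular coordinates of $v$ it follows from (8), and for the others from the choice of side lengths. As $\det L_j=\delta_j^{n/2}/\prod_i\lambda_{j,i}$, inequality (4) gives
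$$\beta\alpha'\det L_j\le\mathcal H^n_{r_0}(G[E_j^\eta])\le C\,|\mathcal V_{2\eta}|\det L_j,$$
with $C$ independent of $\eta$. By Step 6, $|\mathcal V_{2\eta}|\to0$ as $\eta\downarrow0$. This contradiction completes the proof. □

### 3.4 Kinks and the main theorem

Lemma 3.2 b), Lemma 3.3 d) and Proposition 3.1 imply $\mathcal H^n(G[Z]\setminus R)=0$. Thus, for every pair of finite convex functions, the set
$$\{(x,\nabla c(x)-\nabla w(x)):\ c\text{ and }w\text{ are differentiable at }x\} \tag{14}$$
is Lagrangian rectifiable. We reduce the rest of the graph to this case.

**Proposition 3.2 (Kinks)** *For finite convex functions $c$ and $w$, the graph of $\partial c-\partial w$ is Lagrangian rectifiable.*

*Proof* Normalize $h=c+w$ as before, and replace $(c,w)$ by $(c+h,w+h)$. This only enlarges the graph. Both functions are now strongly convex, and at each $x$ the affine hulls of $\partial c(x)$ and $\partial w(x)$ are parallel to the same subspace $W(x)$.

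Suppose that $k:=\dim W(x)\ge1$. After permuting coordinates, write $x=(y,u)\in\mathbb R^{n-k}\times\mathbb R^k$, in such a way that $W(x)$ projects bijectively onto the last $k$ coordinates. The projections of both subdifferentials then have interior. Choose rational vectors $a_0,b$ and a rational $\varepsilon>0$ such that:

- $a_0$ and $a_i:=a_0+\varepsilon e_i$, $i=1,\dots,k$, lie in the projection of $\partial c(x)$;
- $b$ lies in the projection of $\partial w(x)$.

Define the finite convex functions
$$\varphi_i(y'):=\min_{u'}\{c(y',u')-\langle a_i,u'\rangle\},\qquad
\psi(y'):=\min_{u'}\{w(y',u')-\langle b,u'\rangle\}.$$
At $y'=y$, all these minima are attained at $u$. Hence $\varphi_i(y)-\varphi_0(y)=-\varepsilon u_i$ for $i\ge1$. Moreover,
$$\partial\varphi_i(y)=\{p':(p',a_i)\in\partial c(x)\}$$
is a singleton, and so is $\partial\psi(y)$. The vectors $(\nabla\varphi_i(y)-\nabla\varphi_0(y),\varepsilon e_i)$ form a basis of $W(x)$.

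Put
$$\Phi(y',\theta):=\varphi_0(y')-\psi(y')+\sum_{i=1}^k\theta_i\,(\varphi_i(y')-\varphi_0(y')).$$
For every $v\in\partial c(x)-\partial w(x)$, there is $\theta\in\mathbb R^k$ such that
$$x=\big(y,\,-\varepsilon^{-1}\nabla_\theta\Phi(y,\theta)\big),\qquad
v=\big(\nabla_y\Phi(y,\theta),\,a_0-b+\varepsilon\theta\big).$$
Thus $(x,v)$ is the image of $((y,\theta),\nabla\Phi(y,\theta))$ under a fixed affine map that preserves the symplectic form.

On any ball, $\Phi$ is a difference of two finite convex functions that are differentiable wherever all the $\varphi_i$ and $\psi$ are. Indeed, add constants to make each pair of factors nonnegative on the ball, and use
$$2\alpha\beta=(\alpha+\beta)_+^2-\alpha_+^2-\beta_+^2 .$$
There are countably many choices of coordinates, rational parameters and balls. The graph is therefore covered by countably many symplectic images of sets of the form (14). □

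**Theorem 3.1** *Under assumptions i)–iii), the graph of $T=\partial[c+\delta_X]-\partial^{\mathsf C}w$ has locally finite $\mathcal H^n$-measure and is $n$-rectifiable. At $\mathcal H^n$-almost every point it has an approximate tangent plane of the form $\mathcal L(W,Q)$, with $W$ a subspace and $Q$ symmetric. The same holds for the graph of $\partial^{\mathsf C}(c-w)$.*

*Proof* Adding $\frac\mu2\|\cdot\|^2$ to both functions makes $w$ convex and leaves $T$ unchanged. On a bounded part of the closed set $\operatorname{gph}T$, the normal vectors to $X$ that occur have norm at most some $r$. They then belong to $r\,\partial\operatorname{dist}_X(x)$. This part is therefore contained in the graph of $\partial(c+r\operatorname{dist}_X)-\partial w$, to which Lemma 3.2 a) and Proposition 3.2 apply. The last assertion follows from $\partial^{\mathsf C}(c-w)\subset\partial c-\partial^{\mathsf C}w$. □

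## 4 Consequences

### 4.1 Generic linkage problems

A map is *approximately differentiable* at a point if it is differentiable there relative to a set of Lebesgue density one.

**Theorem 4.1** *Under assumptions i)–iii), there are countably many $C^1$ maps $s_i$, defined on open subsets of $S^\perp\times S$, such that the following hold for almost every $(a,b)$.*

*a) Problem (2) has finitely many solutions in each bounded set, and each solution equals $s_i(a,b)$ for some $i$.*

*b) At each solution, $\operatorname{gph}T$ has an approximate tangent plane $\mathcal L(W,Q)$. For every $(a',b')\in S^\perp\times S$, the linearized linkage problem*
$$d\in W\cap(S+a'),\qquad d^*\in(Qd+W^\perp)\cap(S^\perp+b') \tag{15}$$
*has exactly one solution $(d,d^*)$.*

*Moreover, every measurable selection of solutions of (2) is approximately differentiable almost everywhere on its domain. Its derivative maps $(a',b')$ to the solution of (15).*

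*Proof* The solutions of (2) are the points of $\operatorname{gph}T$ mapped to $(a,b)$ by
$$\pi(x,y):=(\operatorname{proj}_{S^\perp}x,\operatorname{proj}_Sy).$$
Finiteness follows from (F2). By Theorem 3.1, outside an $\mathcal H^n$-null set, the graph lies in countably many $C^1$ manifolds $M_i$ whose tangent planes agree with its Lagrangian approximate tangent planes. The image of the null set under $\pi$ is null. So is the set of critical values of $\pi|_{M_i}$, by Sard's theorem for $C^1$ maps between manifolds of equal dimension.

For all other parameters, $\pi$ is bijective on the tangent plane at each solution. This is b). Countably many local inverses of the maps $\pi|_{M_i}$ provide the branches in a).

A measurable selection agrees with the branches on countably many measurable sets that cover almost all of its domain. At density points of these sets, its approximate derivative is the derivative of the corresponding branch. □

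Replacing $X$ by $X\cap S$ and $S$ by $\mathbb R^n$ gives the same conclusions for the critical points of (1) under linear perturbations alone. In that case the derivative of the critical point is a symmetric matrix, because the tangent plane is Lagrangian.

**Corollary 4.1** *In addition to i)–iii), suppose that $\operatorname{ri}X\cap S\ne\emptyset$, that $\operatorname{proj}_S(X)\subset X$, and that $X\cap S$ is bounded. For almost every $b\in\mathbb R^n$, the serious iterates of Algorithm 1 in [1], applied to $f-\langle b,\cdot\rangle$, converge to a single critical point $\bar x(b)$. If $\bar x(b)$ depends measurably on $b$, it is approximately differentiable almost everywhere, with symmetric derivative.*

*Proof* Under these assumptions, all cluster points of the serious iterates are critical [1, Cor. 3.1]. Either the serious iterates are eventually constant, or their successive differences tend to zero [1, Eq. (18)]. Their cluster set is therefore connected. It is finite for almost every $b$, so it is a singleton. The last assertion follows from Theorem 4.1. □

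Convergence of the whole sequence uses only the finiteness of the measure. Rectifiability is what gives the differentiability statements.

### 4.2 Segments on convex surfaces and normal bundles

**Corollary 4.2** *The following hold.*

*a) For a convex body in $\mathbb R^d$, $d\ge3$, the unit vectors parallel to a nondegenerate segment in its boundary form a $(d-2)$-rectifiable set.*

*b) If $f\ge0$ is a difference of finite convex functions on $\mathbb R^n$, $n\ge2$, then*
$$\{(x,v/\|v\|):\ f(x)=0,\ 0\ne v\in\partial^{\mathsf C}f(x)\}$$
*is $(n-1)$-rectifiable.*

*Proof* a) After permuting coordinates, a boundary segment meets two horizontal hyperplanes at points $(a,\alpha)$ and $(b,\beta)$, with $\alpha<\beta$ rational. It lies in a supporting hyperplane whose outer normal has a nonzero horizontal part. After scaling and another permutation, this part is $(x,\pm1)$ with $x\in\mathbb R^{d-2}$.

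Let $c$ and $w$ be the support functions of the slices at heights $\beta$ and $\alpha$, evaluated at $(\cdot,\pm1)$. Since $b$ and $a$ attain these support functions at $(x,\pm1)$,
$$b-a=\big(v,\ \pm(c(x)-w(x)-\langle v,x\rangle)\big)\qquad\text{for some }v\in\partial c(x)-\partial w(x).$$
The direction of the segment is thus a locally Lipschitz function of $(x,v)$. There are countably many choices of coordinates, heights and signs, so Proposition 3.2 applies.

b) At a zero of $f$, the convex set $\partial^{\mathsf C}f(x)$ contains $0$. Hence the elements arising from $\|v\|\ge1/k$ embed, by scaling, into $\operatorname{gph}\partial^{\mathsf C}f\cap\{\|v\|=s\}$ for every $s\in(0,1/k)$. For almost every $s$, this slice of an $n$-rectifiable set is $(n-1)$-rectifiable [22, 3.2.22]. Take the union over $k$. □

Part a) strengthens the $\sigma$-finiteness theorem of [12]. Part b) applies to the normal bundles of the Euclidean sublevel sets of DC functions studied in [14,16].

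## 5 Conclusions

For finite convex $c$, finite weakly convex $w$ and closed convex $X$ in $\mathbb R^n$, the graph of the linkage operator is rectifiable and has a symmetric generalized Hessian almost everywhere. This supplies generic nondegeneracy and a first-order sensitivity theory for problem (1), without monotonicity or semi-algebraicity.

The conclusions hold up to null sets. We have not shown that the entire graph is covered by countably many Lipschitz images, nor that its approximate tangent planes are tangent planes in the pointwise sense. The latter property is what one would need to turn Theorem 4.1 into a local error bound.
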